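# Valid and Sharp Causal Bounds Require a Learnable Quantile: A Tight Lower Bound for Every Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds on heterogeneous treatment effects allow conclusions to be drawn from observational data that may be confounded. The B-Learner of Oprescu et al. (2023) gives bounds that remain valid when its quantile regression fails. To be sharp at the oracle rate $n^{-1/(2+r)}$, it needs a quantile estimate whose mean squared error is of that order. We determine how far any method that keeps this validity can weaken the requirement, in any statistical model with regular outcome densities. We prove that a procedure which is valid and sharp to accuracy $\epsilon$ on a subgroup of mass $p$, using $n$ observations, can be turned into a quantile regression with mean squared error $O(\epsilon)$ using $O(n^2p\epsilon+n\log(1/\epsilon))$ observations. No smoothness, sparsity or entropy condition is involved. Consequently, valid bounds at the oracle rate force the quantile to be learnable with mean squared error $n^{-1/(3+r)}$. For average effects, the familiar $n^{-1/4}$ condition can be relaxed at most to $n^{-1/6}$. We show that these exponents are optimal by constructing a second-order learner that is valid for every bounded outcome distribution.

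## 1 Introduction

Treatment decisions are often based on observational data, in which some common causes of treatment and outcome go unrecorded. Sensitivity analysis responds by limiting the strength of the hidden confounding and reporting bounds on the conditional average treatment effect (CATE). An estimated bound should be *valid*, so that it excludes no plausible effect. It should also be *sharp*, so that it excludes all the others.

Under the marginal sensitivity model (MSM) of Tan (2006), the sharp bound involves a conditional outcome quantile $q$. The B-Learner (Oprescu et al., 2023) estimates $q$ and inserts the estimate into a pseudo-outcome. An error in $\hat q$ moves the bound outward by about $(\hat q-q)^2$. So with a correct propensity score, validity asks nothing of $\hat q$, while sharpness to accuracy $\epsilon$ asks for $\|\hat q-q\|^2\lesssim\epsilon$.

In this paper we ask how much of that requirement belongs to the problem and how much to the method. A competitor could use higher-order corrections, exploit special structure, or never estimate a quantile. If only sharpness is demanded, its advantage can be unlimited: there are models in which the bound is a known constant and $q$ cannot be learned.

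Validity changes the answer. We show that a quantile regression can be extracted from any procedure that is sharp at a distribution and valid near it, even though the procedure reports only one number. The extraction multiplies the sample size by about $np\epsilon$ (Theorem 1). Every lower bound for quantile regression, in any regular model, therefore gives a lower bound for valid sensitivity analysis in that model. It also follows that a B-Learner with this much more data matches any valid competitor. We then construct a valid learner that gains exactly this factor (Theorem 2).

**Related work.** Dorn and Guo (2023) and Dorn, Guo and Kallus (2021) derived the sharp MSM bounds and their validity under a wrong quantile. The latter obtain root-$n$ estimates of average bounds when $\|\hat q-q\|=o_P(n^{-1/4})$. Ji, Lei and Spector (2023) extend this kind of validity to other partially identified parameters. These works, like the B-Learner, give sufficient conditions on nuisance rates.

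Existing lower bounds are mainly of two kinds. The first kind fixes a smoothness class (Robins et al., 2009; Kennedy et al., 2024; Liu and Neykov, 2026). Our exponents coincide with the nuisance rates at the elbows found there for unconfounded effects. Our contribution is that, for valid bounds, these rates are necessary in every regular model. The second kind is structure-agnostic and takes the worst case over a whole ball around given nuisance estimates (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025). Such results do not restrict a method designed for a smaller model.

The closest idea comes from learning theory. Vadhan (2017) and Kothari and Livni (2018) convert a test that separates structured labels from random ones into a learner. Kothari and Livni use a hybrid argument and boosting, and turn an $n$-sample test into a learner using $O(n^3/\epsilon^2)$ samples. We borrow their plan of reading a weak learner off a test. We replace the hybrid argument by differentiation along a path of distributions, which gives the optimal sample size in our setting. Their reduction is computationally efficient, and ours is not. That an optimal risk can be easier to estimate than to attain is known in particular models (Jiao et al., 2017; Kong and Valiant, 2018).

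## 2 Background and setup

We observe independent copies of $Z=(X,A,Y)\sim P$. The covariates $X$ lie in a standard Borel space $\mathcal X$, the treatment $A$ is binary, and $Y$ is integrable. Write $e(x)=P(A=1\mid X=x)$ and $\mu_a(x)=E[Y\mid X=x,A=a]$. The MSM allows a hidden confounder to change the odds of treatment by a factor of at most $\Lambda$. We fix $\Lambda>1$ and put
$$\alpha=\Lambda/(\Lambda+1),\qquad c_\Lambda=\Lambda-\Lambda^{-1}.$$
Let $F(\cdot\mid x)$ be the distribution function of $Y$ given $X=x,A=1$, and let $q(x)$ be its $\alpha$-quantile. We discuss this quantile and the upper bound. Appendix A covers the other cases.

**Assumption 1 (Regularity).** There are known constants $B\ge2$ and $\kappa\in(0,1/2)$ such that, for all $x$:

1. $1/B\le e(x)\le1-1/B$;
2. $q(x)\in I:=[\kappa,1-\kappa]$;
3. the restriction of $F(dy\mid x)$ to $[0,1]$ has a density with values in $[1/B,B]$.

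We call such a $P$ *regular*. The interval $[0,1]$ is a normalization, and $Y$ may fall outside it. Nothing is assumed about the law of $X$ or about continuity in $x$.

**Notation.** $\Pi_I$ denotes clipping to $I$. Constants $C$, and those implicit in $\lesssim$, depend only on $\Lambda,B,\kappa$ and on any fixed exponents and constants in the hypotheses. For a subgroup $G\subset\mathcal X$, let $\|v\|_G^2=E[v(X)^2\mid X\in G,A=1]$, with inner product $\langle\cdot,\cdot\rangle_G$. We omit the subscript when $G=\mathcal X$. Under Assumption 1, conditioning on $A=1$ changes these norms by at most a constant factor.

### 2.1 Properties of bound estimates

Let $\tau^+(x)$ be the sharp upper bound on the CATE. For a subgroup $G$, put $\theta(P)=E[\tau^+(X)\mid X\in G]$.

Let $\mathcal N(P)$ be the set of laws $Q$ with $1/2\le dQ/dP\le3/2$ that share with $P$ the law of $(X,A)$, the control outcome law, and the regression $\mu_1$.

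**Definition 1.** Let $\hat\theta$ be a possibly randomized function of $n$ observations.

- It is *$\epsilon$-valid at $Q$* if $Q^n(\hat\theta<\theta(Q)-\epsilon)\le1/8$.
- It is *$\epsilon$-sharp at $P$* if $P^n(|\hat\theta-\theta(P)|>\epsilon)\le1/8$.
- It *certifies $P$ to accuracy $\epsilon$* if it is $\epsilon$-sharp at $P$ and $\epsilon$-valid at every $Q\in\mathcal N(P)$.

A bounded CATE-bound learner yields an estimate $\hat\theta$ by averaging its output over $G$. If the covariate law is unknown and $G$ has mass $p$, averaging over $n$ further observations adds an error of order $(np)^{-1/2}$. Lower bounds for $\hat\theta$ therefore apply to such learners. The choice $G=\mathcal X$ corresponds to the validity on average of Oprescu et al. (2023, Corollary 2).

### 2.2 Identification and estimation of sharp bounds

Define
$$R_+(y,v)=y/\Lambda+c_\Lambda\{(1-\alpha)v+(y-v)_+\},\qquad R_-(y,v)=y/\Lambda+c_\Lambda\{(1-\alpha)v-(v-y)_+\}.$$

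**Result 1** (Dorn, Guo and Kallus, 2021; Oprescu et al., 2023, Result 1). The sharp bound is
$$\tau^+=e\mu_1+(1-e)\rho_+-(1-e)\mu_0-e\rho_-,$$
where $\rho_+(x)=\min_vE[R_+(Y,v)\mid X=x,A=1]$ and $\rho_-(x)=\max_vE[R_-(Y,v)\mid X=x,A=0]$.

Thus $\rho_+=\mu_1/\Lambda+c_\Lambda\min_v\mathcal L_x(v)$, where
$$\mathcal L_x(v)=(1-\alpha)v+\int(y-v)_+F(dy\mid x).$$
This convex function is minimized at $q(x)$. Its excess over the minimum is
$$\Gamma_x(v)=\int_{q(x)}^v\{F(y\mid x)-\alpha\}\,dy .$$
For a function $v$, write $\Gamma(v)=E[\Gamma_X(v(X))\mid X\in G,A=1]$. If $P$ is regular and $v$ takes values in $I$, then $\Gamma(v)\le1$ and
$$\tfrac1{2B}\|v-q\|_G^2\le\Gamma(v)\le\tfrac B2\|v-q\|_G^2.\tag{1}$$

With the true propensity score and quantile guesses $v,v^c$ for the two arms, the B-Learner pseudo-outcome is
$$\phi=(2A-1)Y+\frac{(1-e)A}{e}R_+(Y,v(X))-\frac{e(1-A)}{1-e}R_-(Y,v^c(X)),$$
plus an augmentation term with conditional mean zero. By Result 1,
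$$E[\phi\mid X=x]-\tau^+(x)\ge c_\Lambda\{1-e(x)\}\,\Gamma_x(v(x))\ge0.\tag{2}$$
The first inequality is an equality when $v^c$ is the control $(1-\alpha)$-quantile. So for bounded outcomes and known $e$, the subgroup average of $\phi$ is $O((np)^{-1/2})$-valid at every outcome law. Definition 1 asks a competitor for only a local version of this property.

## 3 Extracting a Quantile Regression from a Valid Bound

Suppose that $v:\mathcal X\to I$ is a poor guess of $q$. We move the quantile of $P$ toward $v$ in a way that raises the sharp bound. A procedure that is sharp at $P$ and valid at the new law must respond to this change. Its response, viewed as a function of $x$, gives a direction in which to improve $v$.

Fix a smooth function $\omega$ that equals $1$ on $I$ and has compact support in $(0,1)$. For $v\in I$, put $w_v(y)=\frac{d^2}{dy^2}\{(y-v)\omega(y)\}$. This function vanishes on $I$. Integration by parts gives, for $u\in I$,
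$$\int w_v=\int y\,w_v(y)\,dy=0,\qquad\int_{-\infty}^uw_v=1,\qquad\int(y-u)_+w_v(y)\,dy=u-v.\tag{3}$$
Let $W_0=\max\{1,\sup_{v\in I}\|w_v\|_\infty\}$ and $\lambda_0=1/(2BW_0)$.

**Definition 2 (Perturbation path).** Given $v:\mathcal X\to I$, let $t(x)=F(v(x)\mid x)-\alpha$. For $0\le\sigma\le\lambda_0$, obtain $P_\sigma$ from $P$ by replacing the treated outcome law at each $x\in G$ with
$$F(dy\mid x)-\sigma\,t(x)\,w_{v(x)}(y)\,dy .$$
For bounded functions $g$ of $z=(x,a,y)$, define
$$(\mathsf Wg)(x)=\int g(x,1,y)\,w_{v(x)}(y)\,dy,$$
$$(\mathsf T_\sigma g)(z)=g(z)-\sigma\,1\{x\in G,\ a=1\}\big(1\{y\le v(x)\}-\alpha\big)(\mathsf Wg)(x).$$

We cannot sample from $P_\sigma$, because $t$ is unknown. However, both operators are known, and
$$E_P[\mathsf T_\sigma g]=E_{P_\sigma}[g].\tag{4}$$
Data from $P$ can therefore tell us how $\hat\theta$ would behave under $P_\sigma$.

**Step$(v,\lambda,\eta)$.** Each call uses $9n$ fresh observations.

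1. Run $\hat\theta$ on $n$ observations and call the result $\tilde\theta$. Let $U(z_1,\dots,z_n)$ be the probability that $\hat\theta(z_1,\dots,z_n)>\tilde\theta+2\epsilon$, over a random ordering of the arguments and the internal randomness of $\hat\theta$.
2. Draw $\sigma$ uniformly from $[0,\lambda]$. Form $h(x;z_2,\dots,z_n)=n(\mathsf W\otimes\mathsf T_\sigma^{\otimes(n-1)})U$, where $\mathsf W$ acts on the first argument of $U$.
3. Let $\hat h(x)$ be the average of $h(x;\cdot)$ over all $(n-1)$-subsets of the remaining $8n$ observations.
4. Return $\Pi_I(v+\eta g)$, where $g=p\lambda\hat h$.

**Algorithm 1 (Quantile extraction).** The inputs are $\hat\theta,n,G,p,\epsilon$. Set
$$\lambda_s=2^{-s}\lambda_0,\qquad M_s=\frac{5B^2\epsilon}{c_\Lambda\lambda_s},\qquad T_s=\lceil2^{-s/2}np\epsilon\rceil,\qquad\eta_s=\Big(\frac{M_s}{T_s\lambda_s^2np}\Big)^{1/2}.$$
Let $\bar s$ be the least $s\ge0$ with $M_s\ge1$.

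1. Start from $v\equiv1/2$.
2. For $s=\bar s-1,\dots,0$, apply Step$(\cdot,\lambda_s,\eta_s)$ successively $T_s$ times, starting at $v$. Then replace $v$ by the input to one of these calls, chosen uniformly at random.
3. Run steps 1 and 2 eleven times independently. Output the pointwise median $\hat q$ of the results.

## 4 Theoretical properties of the reduction

We state the reduction first and then its consequences. The proofs appear in Appendix B.

### 4.1 The cost of extraction

**Theorem 1 (Certification implies learning).** Let $\epsilon\in(0,1/2]$ and $p\in(0,1]$, and let $\hat\theta$ be any estimator based on $n$ observations. Algorithm 1 uses
$$N\le C\{n^2p\epsilon+n\log(1/\epsilon)\}$$
observations. Its output satisfies
$$E_P\|\hat q-q\|_G^2\le C\epsilon$$
for every regular $P$ such that $p/2\le P(X\in G)\le p$ and $\hat\theta$ certifies $P$ to accuracy $\epsilon$.

No model appears in this statement. The same $\hat q$ succeeds at every regular distribution where $\hat\theta$ does, so it inherits any adaptivity that $\hat\theta$ has. When $\epsilon\ge(np)^{-1/2}$, the usual sampling error of a subgroup mean, the bound is simply $N\lesssim n^2p\epsilon$.

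**Remark 1.** Validity cannot be dropped. Take the laws in the proof of Theorem 2(b), with $\delta$ fixed and $k$ unrestricted. They all have the same constant $\tau^+$, so a constant estimator makes no error. That proof also shows that $q$ cannot be estimated uniformly consistently over these laws.

### 4.2 Necessary nuisance rates

**Corollary 1 (Rates in every model).** Let $\beta>0$, $b\ge0$ and $2\beta+b\le1$. Let $\mathcal P$ be any family of regular laws. Suppose that for all large $n$:

- there is a partition of $\mathcal X$ whose cells have mass in $[p_n/2,p_n]$ under every $P\in\mathcal P$, where $p_n\lesssim n^{-b}$;
- for each cell, some estimator certifies every $P\in\mathcal P$ to accuracy $Cn^{-\beta}$.

Then there are estimators $\hat q_N$, based on $N$ observations, with
$$\sup_{P\in\mathcal P}E_P\|\hat q_N-q\|^2\lesssim N^{-\beta/(2-\beta-b)}.$$

In Oprescu et al. (2023), a target class with bracketing entropy of order $\epsilon^{-r}$ has oracle rate $n^{-1/(2+r)}$. The smallest subgroups whose sample means have this accuracy have mass $n^{-r/(2+r)}$. The table compares the mean squared errors required of the quantile.

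| Guarantee | B-Learner needs | Every learner needs |
|---|---|---|
| Valid average bound at rate $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/3}$ |
| Rate $n^{-1/(2+r)}$, valid on cells of mass $n^{-r/(2+r)}$ | $n^{-1/(2+r)}$ | $n^{-1/(3+r)}$ |
| Rate $n^{-1/(2+r)}$, valid only on average | $n^{-1/(2+r)}$ | $n^{-1/(3+2r)}$ |

In root mean square, the first row compares $n^{-1/4}$ with $n^{-1/6}$.

**Corollary 2 (A B-Learner matches any valid competitor).** Suppose that $e$ is known, $|Y|\le B$, $p/2\le P(X\in G)\le p$ and $(np)^{-1/2}\le\epsilon\le1/2$. Suppose also that both arms of $P$ are regular (Appendix A). Let $\hat\theta$ be $\epsilon$-sharp at $P$, and $\epsilon$-valid at every law with $|Y|\le B$ and the same distribution of $(X,A)$. Then a B-Learner whose quantiles come from Algorithm 1 has both properties at accuracy $C\epsilon$, using $O(n^2p\epsilon)$ observations.

In particular, $O(n^{3/2})$ observations suffice to match any valid root-$n$ estimator of the average bound.

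## 5 A matching example

We now show that the reduction cannot be improved. Let $\mathcal U$ be the set of **all** laws with $X$ uniform on $[0,1)$, $e\equiv1/2$ and $Y\in[0,1]$. Outcomes may have atoms and may depend on $x$ arbitrarily. Let $\mathcal H^\gamma$ be the dyadic Hölder class, consisting of the functions whose oscillation on each dyadic interval of length $\ell$ is at most $\ell^\gamma$.

Take $\kappa=(1-\alpha)/2$. Let $\mathcal P_\gamma\subset\mathcal U$ consist of the laws such that:

- control outcomes are uniform on $[0,1]$ given $X$;
- the treated density takes values in $[1/2,2]$ on $[0,1]$ and equals $1$ on $I$;
- $q\in\mathcal H^\gamma$.

These laws have $q(x)\in[\alpha-\kappa,\alpha+\kappa]\subset I$, so they are regular with $B=2$.

**Theorem 2 (A second-order learner that is always valid).** Let $\gamma>0$ with $\gamma\ne1/4$, and let $G$ be a dyadic interval of length $p$. Suppose that
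$$\epsilon:=\max\{(np)^{-1/2},\ (n^2p)^{-2\gamma/(4\gamma+1)}\}\le1/2 .$$

(a) There is an estimator $\hat\theta$, based on $n$ observations, that is $C\epsilon$-valid at every law in $\mathcal U$ and satisfies $E_P(\hat\theta-\theta)^2\le C\epsilon^2$ for every $P\in\mathcal P_\gamma$.

(b) Every estimator $\hat q$ based on $N$ observations has $\sup_{P\in\mathcal P_\gamma}E_P\|\hat q-q\|_G^2\gtrsim N^{-2\gamma/(2\gamma+1)}$. This remains true on the submodel where $\tau^+$ is constant.

The estimator starts from a B-Learner with constant quantiles and subtracts an estimate of its excess, using quadratic U-statistics in the manner of Bickel and Ritov (1988) and Robins et al. (2008). Outside $\mathcal P_\gamma$, such a correction can overshoot and destroy validity. We therefore add back, at each spatial scale, a penalty that measures departure from the model. It has mean zero on $\mathcal P_\gamma$ and covers the overshoot elsewhere.

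**Optimality of Theorem 1.** When the second term determines $\epsilon$, part (b) shows that mean squared error $O(\epsilon)$ requires $N\gtrsim\epsilon^{-1-1/(2\gamma)}=n^2p\epsilon$. Theorem 1 is thus optimal up to a constant.

**Optimality of Corollary 1.** For $(\beta,b)\ne(1/2,0)$, take $2\gamma=\beta/(2-2\beta-b)<1/2$ and $p\asymp n^{-b}$. Then $\epsilon\asymp n^{-\beta}$ and $2\gamma/(2\gamma+1)=\beta/(2-\beta-b)$. For $(\beta,b)=(1/2,0)$, every $\gamma>1/4$ gives root-$n$ certification, and $2\gamma/(2\gamma+1)\downarrow1/3$ as $\gamma\downarrow1/4$. So no exponent in Corollary 1 can be increased.

**Corollary 3 (The largest possible gain for CATE bounds).** Let $r>0$ and $\gamma=1/(4+2r)$. Consider the model $\{P\in\mathcal P_\gamma:\tau^+\in\mathcal H^{1/r}\}$.

1. Its minimax $L_2$ rate for $\tau^+$ is $n^{-1/(2+r)}$. This rate is attained by a learner that is valid to the same accuracy throughout $\mathcal U$, on each cell of a partition into intervals of length $\asymp n^{-r/(2+r)}$.
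2. Consider any B-Learner with the true propensity score, bounded cross-fitted nuisances, and a least squares second stage over a class closed under adding constants. Its worst-case average bias on this model is $\gtrsim n^{-1/(3+r)}$.

## 6 Conclusion

A learner that is valid under misspecification can be sharp only where the quantile can be learned. Its advantage over the best B-Learner is at most a factor of order $np\epsilon$ in sample size, and some models attain this factor.

These results concern the quantile term and do not address the product of the propensity and regression errors. The rates in Corollary 1 are necessary in every regular model, but we do not claim that they are sufficient in every model. The reduction also uses a lower bound on the outcome density, and we leave its optimal cost for discrete outcomes open.

## References

- Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. Preprint.
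- Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives. *Sankhyā A*.
- Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA*.
- Dorn, J., Guo, K., and Kallus, N. (2021). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. arXiv:2112.11449.
- Ghadimi, S. and Lan, G. (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*
- Ji, W., Lei, L., and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
- Jiao, J., Han, Y., Fischer-Hwang, I., and Weissman, T. (2017). Estimating the fundamental limits is easier than achieving the fundamental limits. arXiv:1707.01203.
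- Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.
- Kennedy, E. H., Balakrishnan, S., Robins, J. M., and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.*
- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- Kothari, P. K. and Livni, R. (2018). Agnostic learning by refuting. *ITCS*; arXiv:1709.03871.
- Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.
- Oprescu, M., Dorn, J., Ghoummaid, M., Jesson, A., Kallus, N., and Shalit, U. (2023). B-Learner: Quasi-oracle bounds on heterogeneous causal effects under hidden confounding. *ICML*.
- Robins, J., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*.
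- Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.*
- Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *JASA*.
- Vadhan, S. (2017). On learning vs. refutation. *COLT*.

## Appendix A: Results for the control arm and for lower bounds

The map $(X,A,Y)\mapsto(X,1-A,1-Y)$ preserves the MSM and the CATE, and hence $\tau^+$. After this map, the treated $\alpha$-quantile is one minus the original control $(1-\alpha)$-quantile. We call the control arm regular if the transformed law is regular. Theorem 1 then extracts the control quantile from any procedure that is valid under the corresponding changes to the control outcomes.

The map $Y\mapsto1-Y$ turns $\tau^+$ into $-\tau^-$, which gives the statements for lower bounds.

## Appendix B: Proofs

### B.1 Proof of Theorem 1

Fix $P$ as in the theorem, and let $\pi=P(X\in G,A=1)\in[p/(2B),p]$. In the three lemmas, $v:\mathcal X\to I$ is a fixed measurable function.

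**Lemma 1 (The path raises the bound).** For $0\le\sigma\le\lambda_0$, we have $P_\sigma\in\mathcal N(P)$ and
$$\theta(P_\sigma)-\theta(P)\ge c_\Lambda B^{-2}\sigma\,\Gamma(v).$$

*Proof.* The density changes only on $[0,1]$, and by at most $\lambda_0W_0=1/(2B)$. By (3), the total mass and $\mu_1$ do not change. Hence $P_\sigma\in\mathcal N(P)$.

Fix $x\in G$ and suppress it from the notation. By (3), the loss under $P_\sigma$ is
$$\mathcal L^\sigma(u)=\mathcal L(u)-\sigma t\,(u-v)\qquad\text{for }u\in I.$$
Its derivative is $-\sigma t$ at $q$ and $(1-\sigma)t$ at $v$. Since $\mathcal L^\sigma$ is convex on $\mathbb R$, it has a global minimizer between $q$ and $v$, hence in $I$.

Convexity of $\mathcal L$ and $\mathcal L'(v)=t$ give $\mathcal L(u)-t(u-v)\ge\mathcal L(v)$. So for $u\in I$,
$$\mathcal L^\sigma(u)=(1-\sigma)\mathcal L(u)+\sigma\{\mathcal L(u)-t(u-v)\}\ge\min\mathcal L+\sigma\Gamma_x(v).$$
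Result 1 now yields
$$\theta(P_\sigma)-\theta(P)\ge c_\Lambda\sigma E[\{1-e(X)\}\Gamma_X(v(X))\mid X\in G].$$
To finish, use $1-e\ge1/B$ and $\Gamma(v)\le B\,E[\Gamma_X(v(X))\mid X\in G]$. ∎

**Lemma 2 (Drift and variance).** Let $0<\lambda\le\lambda_0$, and let $g$ be the direction computed by Step$(v,\lambda,\eta)$.

(a) If $\Gamma(v)\ge5B^2\epsilon/(c_\Lambda\lambda)$, then $E\langle t,g\rangle_G\le-1/2$.

(b) In all cases, $E\|g\|_G^2\le4B^2W_0^2\lambda^2np$.

*Proof of (a).* Given $\tilde\theta$, let $u(\sigma)=E_{P_\sigma^n}U$. This is a polynomial in $\sigma$.

Sharpness at $P$, applied to two independent runs, gives $Eu(0)\le1/4$. By Lemma 1, $\theta(P_\lambda)\ge\theta(P)+5\epsilon$. Validity at $P_\lambda$ therefore gives $\hat\theta\ge\theta(P)+4\epsilon$ with probability at least $7/8$ under $P_\lambda^n$. Also $\tilde\theta\le\theta(P)+\epsilon$ with probability at least $7/8$. Hence $Eu(\lambda)\ge3/4$.

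Differentiating the product measure, and using the symmetry of $U$ and then (4), we get
$$u'(\sigma)=-n\pi\Big\langle t,\ \mathsf W\,E_{P_\sigma^{n-1}}U(\cdot,Z_2,\dots,Z_n)\Big\rangle_G=-\pi\big\langle t,\ E[\hat h\mid\sigma,\tilde\theta]\big\rangle_G.$$
Averaging over $\sigma$ and $\tilde\theta$ gives
$$E\langle t,g\rangle_G=-\frac p\pi\,E[u(\lambda)-u(0)]\le-\frac12 .$$

*Proof of (b).* Condition on $\sigma$ and $\tilde\theta$. Under $P_\sigma$, the treated density is at least $1/(2B)$ on $[0,1]$. By Cauchy–Schwarz, every bounded $f$ satisfies
$$\|\mathsf Wf\|_G^2\le D\,\|f\|^2_{L_2(P_\sigma)},\qquad D:=2BW_0^2/\pi.$$
Since $dP/dP_\sigma\le2$,
$$\|\mathsf T_\sigma f\|_{L_2(P)}\le\sqrt2\,\|f\|_{L_2(P_\sigma)}+\lambda_0\sqrt\pi\,\|\mathsf Wf\|_G\le2\|f\|_{L_2(P_\sigma)}.$$

Take the Hoeffding (1948) decomposition $U=\sum_{S\subset\{1,\dots,n\}}U_{|S|}(z_S)$ with respect to $P_\sigma$. Each $U_k$ is bounded and symmetric, and has $P_\sigma$-mean zero in each argument. Since $0\le U\le1$,
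$$\sum_k\binom nk\|U_k\|^2_{L_2(P_\sigma^k)}\le1 .$$
Because $\mathsf W1=0$ and $\mathsf T_\sigma1=1$,
$$h=\sum_{S\subset\{2,\dots,n\}}h_{|S|}(x;z_S),\qquad h_k=n(\mathsf W\otimes\mathsf T_\sigma^{\otimes k})U_{k+1}.$$
By (4), $h_k$ has $P$-mean zero in each $z$-argument. So this is the Hoeffding decomposition of $h(x;\cdot)$ with respect to $P$.

Applying the operator bounds one coordinate at a time gives $E_P\|h_k\|_G^2\le n^2D\,4^k\|U_{k+1}\|^2$. We also have
$$\binom{n-1}k\Big/\binom{8n}k\le8^{-k},\qquad n\binom{n-1}k=(k+1)\binom n{k+1}.$$
By orthogonality of the components,
$$E\|\hat h\|_G^2=\sum_{k=0}^{n-1}\frac{\binom{n-1}k^2}{\binom{8n}k}E_P\|h_k\|_G^2\le nD\sum_{k=0}^{n-1}(k+1)2^{-k}\binom n{k+1}\|U_{k+1}\|^2\le nD .$$
Multiply by $p^2\lambda^2$ and use $\pi\ge p/(2B)$. ∎

Lemma 2 controls the drift only when $\Gamma(v)$ is large. We therefore use a potential that is flat below a threshold:
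$$\Psi_M(y)=(\sqrt y-\sqrt M)_+^2,\qquad\Psi_M'(y)=(1-\sqrt{M/y})_+\in[0,1].$$

**Lemma 3 (One step).** Let $v'$ be the output of Step$(v,\lambda_s,\eta_s)$. For every $M\ge M_s$,
$$E\Psi_M(\Gamma(v'))\le\Psi_M(\Gamma(v))-\frac{\eta_s}2\Psi_M'(\Gamma(v))+\frac{CM_s}{T_s}.\tag{5}$$

*Proof.* For all $y,y'\ge0$,
$$\Psi_M(y')-\Psi_M(y)-\Psi_M'(y)(y'-y)\le(\sqrt{y'}-\sqrt y)^2.\tag{6}$$
For $y\le M$ this is immediate. For $y>M$, bound $\Psi_M(y')$ by $(\sqrt{y'}-\sqrt M)^2$. The left side then becomes $\sqrt{M/y}\,(\sqrt{y'}-\sqrt y)^2$.

Extend $\Gamma_x$ from $I$ to $\mathbb R$ by its tangent lines at the endpoints. Call the extension $\bar\Gamma_x$ and its average $\bar\Gamma$. The extension is nonnegative, has a $B$-Lipschitz derivative, and satisfies $\Gamma_x(\Pi_Iu)\le\bar\Gamma_x(u)$. The first two properties imply $(\bar\Gamma_x')^2\le2B\bar\Gamma_x$, so $\bar\Gamma_x^{1/2}$ is $\sqrt{B/2}$-Lipschitz. Consequently
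$$\bar\Gamma(v+\eta_sg)-\Gamma(v)\le\eta_s\langle t,g\rangle_G+\tfrac B2\eta_s^2\|g\|_G^2,$$
$$\big(\bar\Gamma(v+\eta_sg)^{1/2}-\Gamma(v)^{1/2}\big)^2\le\tfrac B2\eta_s^2\|g\|_G^2.$$
Since $\Psi_M$ is nondecreasing, (6) gives
$$\Psi_M(\Gamma(v'))\le\Psi_M(\Gamma(v))+\eta_s\Psi_M'(\Gamma(v))\langle t,g\rangle_G+B\eta_s^2\|g\|_G^2.$$
Now take expectations. If $\Psi_M'(\Gamma(v))>0$, then $\Gamma(v)>M_s$ and Lemma 2(a) applies. The last term is bounded by Lemma 2(b) and the identity $\eta_s^2\lambda_s^2np=M_s/T_s$. ∎

*Proof of Theorem 1.* The algorithm uses $99n\sum_{s<\bar s}T_s\lesssim n(np\epsilon+\bar s)$ observations, and $\bar s\lesssim\log(1/\epsilon)$.

Consider one of the eleven runs. Let $\Gamma^{(s)}$ be the excess loss after stage $s$, and let $\Gamma^{(\bar s)}\le1\le M_{\bar s}$ be its initial value.

We first use the random-iterate argument of stochastic gradient methods (e.g., Ghadimi and Lan, 2013). Condition on a history with $\Gamma^{(s+1)}\le4M_{s+1}=8M_s$. Summing (5) over stage $s$ with $M=M_s$ gives
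$$\eta_sT_s\,E\Psi'_{M_s}(\Gamma^{(s)})\lesssim M_s.$$
Since $\Psi_{M_s}'\ge1/2$ above $4M_s$, the conditional probability that $\Gamma^{(s)}>4M_s$ is at most
$$\frac{CM_s}{\eta_sT_s}=C\Big(\frac{M_s\lambda_s^2np}{T_s}\Big)^{1/2}\lesssim2^{-s/4}.$$
Summing over stage $s$ and the stages that precede it,
$$P(\Gamma^{(s)}>4M_s)\lesssim2^{-s/4}\qquad(0\le s\le\bar s).\tag{7}$$

Next we show that later stages preserve this progress. On the event $\Gamma^{(s)}\le4M_s$, take $M=4M_s$, so that $\Psi_M(\Gamma^{(s)})=0$. By (5), the remaining stages increase the conditional expectation of $\Psi_M$ by at most $C\sum_{s'<s}M_{s'}\lesssim M_s$. Since $y\le2M+2\Psi_M(y)$,
$$E\big[\Gamma^{(0)}1\{\Gamma^{(s)}\le4M_s\}\big]\lesssim2^sM_0.\tag{8}$$

For $K\ge1$, choose $s$ with $2^s\le K^{4/5}<2^{s+1}$. If $s\le\bar s$, then (7), (8) and Markov's inequality give
$$P(\Gamma^{(0)}>KM_0)\lesssim2^{-s/4}+2^s/K\lesssim K^{-1/5}.$$
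If $s>\bar s$, then $KM_0\ge1$ and the probability is zero.

Finally, let $\Gamma_{\rm med}$ be the median of the eleven final excess losses. It exceeds $KM_0$ only if six of the runs do, which has probability $\lesssim K^{-6/5}$. Hence $E\Gamma_{\rm med}\lesssim M_0\lesssim\epsilon$.

At each $x$, the median $\hat q(x)$ lies between the smallest and the largest value of any six runs. So $(\hat q-q)^2$ is at most the sum of the squared errors of the six runs with the smallest excess loss. By (1), $\|\hat q-q\|_G^2\le12B\,\Gamma_{\rm med}$. ∎

### B.2 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Run Algorithm 1 for every cell on the same data, and use each output on its own cell. Since $\beta+b<1$, this needs at most $Cn^{2-\beta-b}$ observations. Averaging over the cells gives $E\|\hat q-q\|^2\lesssim n^{-\beta}$. Given $N$, take the largest $n$ with $Cn^{2-\beta-b}\le N$. ∎

*Proof of Corollary 2.* Here $\log(1/\epsilon)\le1/\epsilon\le np\epsilon$. By Theorem 1 and Appendix A, $O(n^2p\epsilon)$ observations give both quantiles with mean squared error $O(\epsilon)$ on $G$.

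Take $n$ further observations and average $\phi$ over those that fall in $G$, returning $0$ if there are none. Since $\phi$ is bounded, the root mean squared sampling error is $O((np)^{-1/2})=O(\epsilon)$ under every law considered. By (2), the conditional bias of $\phi$ is nonnegative under all these laws. At $P$, it is a bounded combination of the excess losses in the two arms, so by (1) its expected average over $G$ is $O(\epsilon)$. Markov's inequality completes the proof. ∎

### B.3 Proof of Theorem 2(a)

Put $m=np$, and write $\operatorname{av}$ for the average over $x\in G$. At level $l\ge0$, split $G$ into $2^l$ equal cells. Let $L$ be the least $l\ge0$ with $p2^{-l}\le(n^2p)^{-1/(4\gamma+1)}$. Define
$$\delta_l=(p2^{-l})^\gamma,\qquad\nu_l=2^{l/2}/m,\qquad\xi_l=\sqrt{\nu_l}/\delta_l .$$
Sums over $l$ run from $1$ to $L$, and are empty if $L=0$.

We have $\delta_L^2\le\epsilon$. If $L\ge1$, then also $\nu_L\asymp\delta_L^2$. The sequence $\xi_l$ increases geometrically. The sequence $\delta_l\sqrt{\nu_l}=p^\gamma m^{-1/2}2^{l(1/4-\gamma)}$ is geometric too. Its sum is dominated by the last term when $\gamma<1/4$ and by the first when $\gamma>1/4$. Hence
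$$\sum_l\xi_l\lesssim1,\qquad\sum_l\xi_l\delta_l^2=\sum_l\nu_l/\xi_l\lesssim\epsilon.\tag{9}$$
Let $J=\lceil\log_2m\rceil$. For $1\le l\le L$ we have $\nu_l\lesssim\epsilon\le m^{-2\gamma/(4\gamma+1)}$, so
$$J^4\nu_l\lesssim1,\qquad4^{-J}\le\nu_l.\tag{10}$$

**Step 1: a lower bound on the excess loss throughout $\mathcal U$.** Let $F_l(\cdot\mid x)$ be the average of the treated distribution functions over the level-$l$ cell containing $x$. Suppressing $x$, set
$$t_l=F_l(\alpha)-\alpha,\qquad\Delta_l=\sup_{y,y'\in I}|F_l(y)-F_l(y')-(y-y')|.$$
Let $\bar t_l$ be $t_l$ clipped to $[-\kappa,\kappa]$, and let $v_l=\alpha-\bar t_l\in I$.

From $F_l(\kappa)\ge0$ and $F_l(1-\kappa)\le1$ we get $|t_l|\le\kappa+\Delta_l$. Hence $|t_l-\bar t_l|\le\Delta_l$. With $d_l=t_l-t_{l-1}$, it follows that
$$|F_l(y)-\alpha-(y-v_l)|\le2\Delta_l\quad(y\in I),\qquad|d_l|-\Delta_l-\Delta_{l-1}\le|v_l-v_{l-1}|\le|d_l|.$$
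Both $v_{l-1}$ and $v_l$ are constant on level-$l$ cells. Therefore
$$\begin{aligned}\Gamma(v_{l-1})-\Gamma(v_l)&=\operatorname{av}\int_{v_l}^{v_{l-1}}\{F_l(y)-\alpha\}\,dy\\&\ge\operatorname{av}\big[\tfrac12d_l^2-|d_l|(3\Delta_l+\Delta_{l-1})\big]\\&\ge(\tfrac12-\xi_l)\|d_l\|_G^2-4\|\Delta_l\|_G^2/\xi_l .\end{aligned}\tag{11}$$
The last line uses $\|\Delta_{l-1}\|_G\le\|\Delta_l\|_G$, which follows from Jensen's inequality. Since $t_l$ is a martingale in $l$, we have $\|d_l\|_G^2=V_l-V_{l-1}$, where $V_l=\|t_l\|_G^2$.

We now bound $\Delta_l^2$ by a quadratic functional. For $0\le j\le J$, split $(\kappa,1-\kappa]$ into $2^j$ equal half-open intervals $I_{ji}$. Define
$$\psi(y)=\big((j+1)(1\{y\in I_{ji}\}-|I_{ji}|)\big)_{j,i},\qquad\bar\psi_l=\int\psi\,dF_l,\qquad S_l=\operatorname{av}|\bar\psi_l|^2 .$$
An interval with endpoints on the finest grid is a disjoint union of intervals $I_{ji}$, with at most two for each $j$. By Cauchy–Schwarz, its $F_l$-mass differs from its length by at most $2|\bar\psi_l|$. Any other subinterval lies between two grid intervals whose lengths differ from its own by at most $2^{1-J}$. Hence $\Delta_l\le2|\bar\psi_l|+2^{1-J}$, and (10) gives $\|\Delta_l\|_G^2\le8S_l+8\nu_l$.

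Define
$$D_0=\int_{v_0}^\alpha\{F_0(y)-\alpha\}\,dy,\qquad D=D_0+\sum_l(\tfrac12-\xi_l)(V_l-V_{l-1}),\qquad R=\sum_lS_l/\xi_l.$$
Note that $D_0=\Gamma(\alpha)-\Gamma(v_0)$. Summing (11), and using $\Gamma(v_L)\ge0$ and (9), we obtain for every law in $\mathcal U$
$$\Gamma(\alpha)\ge D-32R-C\epsilon.\tag{12}$$

**Step 2: estimating $D$ and $R$.** For a bounded vector-valued function $\varphi$, let
$$\mathbb U_l(\varphi)=\frac{4\cdot2^l}{p^2n(n-1)}\sum_{i\ne i'}A_iA_{i'}\,1\{X_i,X_{i'}\text{ lie in the same level-}l\text{ cell}\}\,\langle\varphi(Y_i),\varphi(Y_{i'})\rangle.$$
Write $\bar\varphi=\int\varphi\,dF_l$. Let $H^2=E\langle\varphi(Y),\varphi(Y')\rangle^2$ for independent $Y,Y'\sim F_l$. Then $H$ is the Frobenius norm of $\int\varphi\varphi^\top dF_l$, so $\int\langle\varphi,\bar\varphi\rangle^2dF_l\le H|\bar\varphi|^2$.

The mean of $\mathbb U_l(\varphi)$ is $\operatorname{av}|\bar\varphi|^2$. Its kernel has second moment $4\cdot2^lp^{-2}\operatorname{av}H^2$. The conditional mean of the kernel given one argument has second moment at most $2p^{-1}\operatorname{av}(H|\bar\varphi|^2)$. Hence
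$$\operatorname{Var}\mathbb U_l(\varphi)\lesssim m^{-1}\operatorname{av}(H|\bar\varphi|^2)+\nu_l^2\operatorname{av}H^2.\tag{13}$$

*Estimating $D$.* Let $\hat V_l=\mathbb U_l(1\{\cdot\le\alpha\}-\alpha)$. It is unbiased for $V_l$, and by (13) its variance is $O(\epsilon^2)$ for $0\le l\le L$. Let
$$\hat F(y)=\frac2m\sum_iA_i1\{X_i\in G,\ Y_i\le y\},$$
which is unbiased for $F_0(y)$ with variance at most $2/m$. Define $\hat D_0$ by substituting $\hat F$ for $F_0$ in both $v_0$ and $D_0$. Then
$$|\hat D_0-D_0|\le|\hat F(\alpha)-F_0(\alpha)|+\int_I|\hat F-F_0|.$$
Set $\hat D=\hat D_0+\tfrac12(\hat V_L-\hat V_0)-\sum_l\xi_l(\hat V_l-\hat V_{l-1})$. Minkowski's inequality and (9) give
$$E(\hat D-D)^2\lesssim\epsilon^2.\tag{14}$$

*Estimating $R$.* Let $\hat S_l=\mathbb U_l(\psi)$ and $\hat R=\sum_l\hat S_l/\xi_l$. Let $E_j$ be the event that $Y$ and $Y'$ lie in a common interval $I_{ji}$. Then
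$$|\langle\psi(Y),\psi(Y')\rangle|\le\sum_j(j+1)^2(1_{E_j}+3\cdot2^{-j}),\qquad P(E_j)^{1/2}\le2^{-j/2}+\frac{|\bar\psi_l|}{j+1}.$$
So $H\lesssim1+J^2|\bar\psi_l|$. Also $|\bar\psi_l|^2\le2^lS_l$ on every cell. By (13) and (10),
$$\operatorname{Var}\hat S_l\lesssim\frac{S_l}m+J^2\nu_lS_l^{3/2}+\nu_l^2+J^4\nu_l^2S_l\lesssim\nu_lS_l+\nu_l^{1/2}S_l^{3/2}+\nu_l^2.$$
Young's inequality turns this into $\operatorname{sd}(\hat S_l)\le S_l/8+C\nu_l$. Using (9),
$$E\hat R=R,\qquad\operatorname{sd}(\hat R)\le R/8+C\epsilon.\tag{15}$$

**Step 3: validity.** Let $\phi$ be the pseudo-outcome with $v\equiv\alpha$ and $v^c\equiv1-\alpha$. Define
$$\bar\phi=\frac1m\sum_i1\{X_i\in G\}\phi(Z_i),\qquad\hat\theta=\bar\phi-\frac{c_\Lambda}2(\hat D-64\hat R).$$
We have $\operatorname{Var}\bar\phi\lesssim1/m\le\epsilon^2$. By (2), $E\bar\phi\ge\theta+c_\Lambda\Gamma(\alpha)/2$. Together with (12), this gives
$$\theta-\hat\theta\le|\bar\phi-E\bar\phi|+\frac{c_\Lambda}2|\hat D-D|+16c_\Lambda(R-2\hat R)+C\epsilon.$$
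By (14) and Markov's inequality, the sum of the first two terms is $O(\epsilon)$ with probability at least $15/16$. By (15) and Chebyshev's inequality, $R-\hat R\le R/2+C\epsilon$ with probability at least $15/16$. On that event $R-2\hat R\le C\epsilon$. Hence $\hat\theta$ is $C\epsilon$-valid throughout $\mathcal U$.

**Step 4: sharpness.** Let $P\in\mathcal P_\gamma$ and put $t=\alpha-q$. Then $F(y\mid x)=y+t(x)$ for $y\in I$. It follows that $R=0$, $D_0=V_0/2$ and $\Gamma(\alpha)=\|t\|_G^2/2$. Since $t\in\mathcal H^\gamma$,
$$0\le\Gamma(\alpha)-D=\tfrac12\|t-t_L\|_G^2+\sum_l\xi_l\|d_l\|_G^2\lesssim\delta_L^2+\sum_l\xi_l\delta_l^2\lesssim\epsilon.$$
The control quantile guess is correct, so $E\bar\phi=\theta+c_\Lambda\Gamma(\alpha)/2$. Now (14) and (15) give $E(\hat\theta-\theta)^2\lesssim\epsilon^2$. ∎

### B.4 Proofs of Theorem 2(b) and Corollary 3

*Proof of Theorem 2(b).* We use the standard hypercube argument. Let $k$ be the least power of two with $k\ge N^{1/(2\gamma+1)}$. Let $\delta=c_0k^{-\gamma}$, where $c_0=\min\{\kappa,1/(4W_0)\}$. For $\chi\in\{-1,1\}^k$, give treated outcomes the density $1+\chi_i\delta w_\alpha(y)$ when $x$ lies in the $i$th of $k$ equal subintervals of $[0,1)$. Control outcomes are uniform.

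By (3), $q=\alpha-\chi_i\delta$ on the $i$th interval, so these laws belong to $\mathcal P_\gamma$. They have $\mu_1=1/2$. For $u\in I$,
$$\mathcal L_x(u)=\text{const}+\tfrac12(u-\alpha)^2+\chi_i\delta(u-\alpha).$$
The minimum is $\text{const}-\delta^2/2$, so $\tau^+$ depends on neither $x$ nor $\chi$.

Flipping one sign changes the law of the sample by a Kullback–Leibler divergence of at most $4NW_0^2\delta^2/k\le1/4$. By Pinsker's inequality, the total variation distance is at most $1/2$. With $\chi$ uniform, any guess of $\chi_i$ is therefore wrong with probability at least $1/4$. Hence the Bayes risk satisfies $E(\hat q(x)-q(x))^2\ge\delta^2/4$ at every $x$. Integrating over $G$ proves the claim. ∎

*Proof of Corollary 3.* Take dyadic cells of length $p\asymp n^{-r/(2+r)}$, and use the estimator of Theorem 2(a) on each. Both terms defining $\epsilon$ are of order $n^{-1/(2+r)}$. So is the bound $p^{1/r}$ on the oscillation of $\tau^+$ within a cell. This proves the upper bound and the validity claim.

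For the matching lower bound, repeat the hypercube argument with $1/r$ in place of $\gamma$ and a sufficiently small $c_0$. Replace $w_\alpha$ by a bounded function supported in $(1-\kappa,1)$, with integral zero and nonzero first moment. Then $q\equiv\alpha$, and $\tau^+$ equals a constant plus a fixed nonzero multiple of $\chi_i\delta$. The mean squared error for $\tau^+$ is therefore $\gtrsim\delta^2\asymp n^{-2/(2+r)}$.

For the second claim, the normal equation for the intercept makes the average fitted value equal to the average pseudo-outcome. On $\mathcal P_\gamma$, we have $\Gamma_x(v)\ge(\Pi_Iv-q(x))^2/2$ for every real $v$. Let $\hat q^{(i)}$ be the quantile estimate used for observation $i$, which is independent of that observation. By (2),
$$E\,\frac1n\sum_i\{\hat\tau^+(X_i)-\tau^+(X_i)\}\ge\frac{c_\Lambda}{4n}\sum_iE\|\Pi_I\hat q^{(i)}-q\|^2 .$$
Average this over the hypercube of Theorem 2(b) with $N=n$. Those laws have constant $\tau^+$, so they belong to the model. The right side is then $\gtrsim n^{-2\gamma/(2\gamma+1)}=n^{-1/(3+r)}$. ∎
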